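# Finite-time Reachability under Overpowering Actuator Faults by Randomized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a constrained nonlinear system whose uncontrolled inputs may be much stronger than its controlled inputs. A deterministic controller may then be unable even to approach the target. We show that randomization removes this obstruction when the uncontrolled input is an arbitrary but nonreactive signal and the arrival time is free. We assume a compact state space, a controlled input matrix of full row rank at the target, and that the target could be reached with some input margin if the signal were known in advance. Accuracy $\varepsilon$ is then attained in expected time $O(\log^\kappa(1/\varepsilon))$, where the integer $\kappa$ is determined by two convex sets of velocities at the target. If $\kappa=0$, the target is hit exactly with probability one. Outside a discrete set of authority levels, the exponent and this criterion are optimal in three cases: one lost actuator, a drift at the target that no input can cancel, and Euclidean velocity balls at an equilibrium. In the last case, for faults acting in at least two directions, the threshold for exact arrival is a fault three times as strong as the controller.

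## I. Introduction

An actuator that stops obeying commands can continue to produce any input in its range. Whether the remaining actuators can still bring the state to a target is the basic question of resilient control. Worst-case answers generally ask the remaining actuators to be the stronger party.

For linear systems, Bouvier and Ornik [2] characterize resilience through the control that is left after cancelling the uncontrolled input, using a duality theorem of Hájek [3]. For nonlinear systems, Padmanabhan and Ornik [1] propose a deadbeat law for a linear driftless approximation, applied on intervals that halve toward the final time. Their hypotheses force the frozen input matrices to satisfy $\|g_0^{c\dagger}\|_\infty\|g_0^{uc}\|_\infty<1/2$. Some dominance is needed against an attacker who watches the state, as is familiar from evasion games [4].

A fault, however, need not watch the state. This is of no use to a deterministic controller, because an attacker's responses to it form one fixed signal. It can matter to a randomized controller, and two lines of work suggest how. Burago, Ivanov and Novikov [5] show that arbitrarily weak controls navigate an incompressible time-dependent flow with small mean drift, if the entire flow is known. Drucker [6] and Qiao and Valiant [7] show that a future average of an arbitrary sequence can be predicted over a randomly chosen window. Reaching a point requires more than one prediction: the controller must stay on course at every scale of the final approach.

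We show that, on a compact state space and with full row rank at the target, randomization can replace advance knowledge of the fault. If such knowledge always allows arrival with an input margin, a causal controller attains accuracy $\varepsilon$ in expected time $O(\log^\kappa(1/\varepsilon))$, and arrives exactly when $\kappa=0$ (Theorem 1). No dominance is assumed. In the three cases named in the abstract, and away from critical authority levels, we construct random faults that match this bound up to a power of $\log\log(1/\varepsilon)$ (Theorem 2 and Corollary 1).

The controller builds on the halving partition and driftless approximation of [1], but no result of [1] is used. As in [2], and unlike [1], the arrival time is not prescribed.

Section II states the problem and defines $\kappa$. Section III describes the controller. Sections IV and V prove the upper and lower bounds, and Section VI works out two examples.

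## II. Problem Formulation

Consider
$$\dot x=f(x)+g^c(x)u^c+g^{uc}(x)u^{uc},\qquad x(0)=x_0\in\mathcal X,\tag{1}$$
with Lipschitz $f,g^c,g^{uc}$. The state space $\mathcal X$ is either a compact subset of $\mathbb R^d$ that is invariant under all admissible inputs, or a closed $d$-dimensional manifold. The inputs are measurable, with values in the unit balls $\Omega^c\subset\mathbb R^m$ and $\Omega^{uc}\subset\mathbb R^p$ of any two norms. This includes the box constraints of [1]. The target is an interior point of $\mathcal X$, which we take as the origin of local coordinates.

**Assumption 1.** The matrix $g^c(0)$ has rank $d$.

**Assumption 2.** For every $x_0$ and every signal $u^{uc}$, there are $a<1$ and an input $u^c$ with values in $a\Omega^c$ that steers $x_0$ to the target in finite time. This input may depend on the whole signal $u^{uc}$.

Apart from the margin $a<1$, Assumption 2 is plainly necessary for exact arrival. Section VI shows that it can hold for arbitrarily weak actuators.

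Define the controlled and uncontrolled velocity sets
$$U=g^c(0)\Omega^c,\qquad V=f(0)+g^{uc}(0)\Omega^{uc}.$$
We write $\|\cdot\|$ for the norm with unit ball $U$, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm or Lebesgue measure.

A *controller* is a measurable rule that determines $u^c$ on $[0,t]$ from a random seed and the history of $x$ and $u^{uc}$ on $[0,t]$. A *fault* is any admissible signal $u^{uc}$, fixed independently of the seed. The controller that we construct observes only $x$.

**Problem 1.** Determine the growth, as $\varepsilon\to0$, of
$$\mathcal T(\varepsilon)=\inf_{\text{controllers}}\ \sup_{x_0,\,u^{uc}}\ \mathbb E\inf\{t\ge0:\|x(t)\|\le\varepsilon\}.$$
Decide whether one controller hits the target with probability one for every $x_0$ and every fault.

The answer involves the quantity
$$\Delta(z,z')=\min_{0\le\lambda\le1}\|\lambda z-(1-\lambda)z'\|=\max_{\|\ell\|_*\le1}\min\{\ell(z),-\ell(z')\},\tag{2}$$
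where the equality is the minimax theorem. The inequality $\Delta(z,z')<1$ says that, with an input margin, the controller can produce a common heading under the uncontrolled velocities $z$ and $z'$. We have $\Delta(z,z')\le\|z-z'\|/2$. Moving each argument by at most $\delta$ changes $\Delta$ by at most $\delta$.

Let $K'\subset K$ be nonempty compact convex sets. We say that $K$ *sustains* $K'$ at level $r>0$ if, for every linear functional $\ell$, there are $z\in K'$ and $z'\in K$ with
$$\ell(z')\ge\ell(z)=\max_{K'}\ell,\qquad \Delta(z,z')\ge r.$$
Let $\kappa_r(V)$ be the largest $k$ for which there is a chain $V=K_0\supset K_1\supset\dots\supset K_k$, each set sustaining the next at level $r$. Put
$$\kappa=\kappa_1(V).$$
The construction resembles the dentability index of Banach space theory [8].

The index is finite. Indeed, take $z\in K'$ of largest Euclidean norm and $\ell=\langle z,\cdot\rangle$. Then $|z'|^2\ge|z|^2+|z'-z|^2$ and $\|z'-z\|\ge2r$.

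## III. Method

Put $v=f(0)+g^{uc}(0)u^{uc}\in V$ and $b=g^c(0)u^c\in U$. We treat $b$ as the controlled input. Near the origin there is a constant $D$ such that
$$\|\dot x-v-b\|\le D\|x\|,\tag{3}$$
and the speed is at most $B=2+\max_V\|\cdot\|$.

Let $W(t)=\int_0^tv$. The controller estimates increments of $W$ by those of $\hat W(t)=x(t)-\int_0^tb$. We write $v[I]$ and $\hat v[I]$ for the slopes of the chords of $W$ and $\hat W$ over an interval $I$. For a curve $Y$, let $\operatorname{dev}(Y,I)$ be its uniform distance on $I$ from its chord. We repeatedly use that, for $I'\subset I$,
$$\operatorname{dev}(W,I')\le2\operatorname{dev}(W,I),\qquad 
\|v[I']-v[I]\|\le\min\Big\{\frac{2\operatorname{dev}(W,I)}{|I'|},\ 2B\Big(1-\frac{|I'|}{|I|}\Big)\Big\}.\tag{4}$$

The controller has a parameter $q\in[0,1]$ and makes repeated *attempts*. Each attempt draws one entry uniformly from a finite table, which is constructed in the proof of Theorem 1. An entry consists of an open-loop input on an interval $[0,t_*]$ and numbers $s_*,M,N$. The attempt applies this input and then performs at most $N$ *legs*.

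A leg has a starting time $t_a$ and a scale $\varsigma$. For the first leg these are $t_*$ and $s_*$. Each leg has three steps.

1. **Guess.** Draw $b,o\in U$ and $t_0,T\in[t_a,t_a+M\varsigma]$ independently and uniformly. Apply $b$ until time $t_0$.

2. **Hold.** Put $s_n=2^{-n}(T-t_0)$, $t_n=T-s_n$ and $\hat z_n=\hat v[t_n-s_n,t_n]$. On $[t_n,t_{n+1})$ apply
$$b_n=-\frac{x(t_n)}{s_{n+1}}-2\hat z_n-o.\tag{5}$$

3. **Restart.** During the hold, end the leg at a random time with hazard rate
$$\frac{q+\hat\beta(t)^2}{T-t},\qquad \hat\beta(t)=\frac{\operatorname{dev}(\hat W,[t-M(T-t),t])}{T-t}.\tag{6}$$
If this happens at time $t$, the next leg starts at $t$ with scale $T-t$.

The attempt ends when a hold reaches $T$, when $N$ legs have been used, or when an instruction cannot be executed, for example because $b_n\notin U$. The input constraint is therefore always respected, and attempts have bounded duration.

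Law (5) has the form proposed in [1], with the free design sequence of that paper replaced by a measured velocity and a random offset. Substitution gives the exact identity
$$b_{n+1}=o-4(\hat z_{n+1}-\hat z_n).\tag{7}$$
While $W$ is nearly straight, the state thus approaches the target with velocity close to $\hat z_n+o$. The term $\hat\beta^2$ in (6) reacts to a bend in $W$ after it is seen. The term $q$ lets the controller gamble on a bend that would be seen too late.

## IV. Proof of Convergence

We first prove three lemmas. They show that, for any fault, many potential arrival times are preceded by boundedly many bends, of which at most $\kappa$ require a gamble. Extend $v$ to negative times with values in $V$.

The first lemma is the one-dimensional square function estimate of Dorronsoro [9] and Jones [10]. We include its short proof.

**Lemma 1.** For every interval $J$ and every $S>0$,
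$$\int_J\int_0^{S}\operatorname{dev}(W,[\tau-s,\tau])^2\,\frac{ds}{s^3}\,d\tau\le C(|J|+S),$$
where $C$ depends only on $U$ and $V$.

*Proof.* Replace $v$ by zero outside $J+[-S,0]$. Plancherel's theorem gives
$$\int_0^\infty\!\!\int_{\mathbb R}|W(t+h)-2W(t)+W(t-h)|^2\,dt\,\frac{dh}{h^3}=C\|v\|_{L^2}^2.$$
Consider the interpolants of $W$ on $[\tau-s,\tau]$ with $2^l$ and $2^{l+1}$ equal linear pieces. They differ by at most the largest of $2^l$ second differences with $h=2^{-l-1}s$. Each second difference has norm at most $C2^{-l}\|v\|_{L^2}$ in $L^2(s^{-3}ds\,d\tau)$. Their maximum therefore has norm at most $C2^{-l/2}\|v\|_{L^2}$. Sum over $l\ge0$. ∎

**Lemma 2.** There are $\delta\in(0,1/4)$, finitely many 1-Lipschitz affine functions $\varphi_i$, and integers $0\le k_1\le k_2\le\dots\le\kappa$ with the following properties. First, $\max_i\varphi_i\ge\delta$ on $V$. Second, if $z,z'\in V$ satisfy $\varphi_i(z),\varphi_i(z')\ge-\delta$ and $\Delta(z,z')\ge1-2\delta$, then

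- (a) $\varphi_j(z')\ge\delta$ for some $j$ with $k_j<k_i$, or
- (b) $\varphi_j(z)\ge\delta$ for some $j<i$.

*Proof.* Consider finite lists $\Phi$ of affine functions with nondecreasing labels $k_i\ge0$. Call such a list *valid* if the second property holds with $\delta=0$ and with strict inequalities in (a) and (b). The empty list is valid. Two valid lists can be merged by label into a valid list, keeping the order within each. Put
$$K_j^\Phi=\{z\in V:\varphi_i(z)\le0\text{ whenever }k_i<j\},\qquad K_j=\bigcap_{\Phi\text{ valid}}K_j^\Phi .$$
These are directed intersections of compact convex sets, and $K_0=V$.

Suppose that $K_{j+1}$ is nonempty and is not sustained by $K_j$ at level 1. Then, for some $\ell$ and $\alpha=\max_{K_{j+1}}\ell$, no pair $(z,z')\in K_{j+1}\times K_j$ satisfies $\ell(z),\ell(z')\ge\alpha$ and $\Delta(z,z')\ge1$. By compactness, the same is true of $K_{j+1}^\Phi\times K_j^\Phi$ for one valid $\Phi$, with some $\alpha'<\alpha$ in place of $\alpha$.

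Insert $\ell-\alpha'$ into $\Phi$ as the last function with label $j$. The new list is valid and excludes a point of $K_{j+1}$, which is a contradiction.

It follows that $K_{\kappa+1}=\emptyset$, so $K_{\kappa+1}^\Phi=\emptyset$ for one valid list. Discard its entries with labels above $\kappa$ and rescale the others to be 1-Lipschitz. Compactness of $V\times V$ then supplies $\delta$. ∎

Fix a small $\eta>0$ and a potential arrival time $\tau$. A time $t=\tau-s<\tau$ is *calm* if
$$\operatorname{dev}(W,[t-s/\eta,t])\le\eta s.$$
It is a *corner of $\tau$ of size $s$* if it is calm and
$$\Delta(v[t-s,t],v[t,\tau])\ge1-\delta.$$

**Lemma 3.** There are $c,c_*\in(0,1)$ and $H>1$ such that the following holds for all sufficiently small $\eta$ and every fault. Each interval $J$ contains a set of $\tau$ of measure at least $c|J|$ whose corner sizes in $(0,c_*|J|]$ can be covered by $\kappa$ intervals of the form $[s,Hs]$.

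*Proof.* Set
$$H_0=\frac{4B}{\delta},\qquad c_0=\frac{\delta}{2\max_i\max_V|\varphi_i|},\qquad c_*=\frac{c_0}{2H_0+2},\qquad H=\frac{2H_0}{c_*}.$$
Call $t=\tau-s$ a *weak corner* of $\tau$ if
$$\operatorname{dev}(W,[t-s/(2\eta),t])\le4\eta s,\qquad \Delta(v[t-s,t],v[t,\tau])\ge1-2\delta.$$
By (4), a corner of $\tau'$ of size $s'$ is a weak corner of every $\tau$ with $|\tau-\tau'|\le s'/H_0$.

We prove the following claim by induction on $i$.

> If $\varphi_i(v[I])\ge\delta$, then $I$ contains a set of $\tau$ of measure at least $c_i|I|$, with $c_i>0$, whose corner sizes in $(0,c_*|I|]$ are covered by $k_i$ intervals $[s,Hs]$.

Since every $J$ satisfies the hypothesis for some $i$, the claim implies the lemma.

We start with Riesz's rising sun argument. The function $t\mapsto\int_{\min I}^t\varphi_i(v)$ gains at least $\delta|I|$ on $I$. It therefore equals its running maximum on a set of measure at least $2c_0|I|$. Removing the initial portion of $I$ of length $c_0|I|$ leaves a set $G$ with $|G|\ge c_0|I|$ and
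$$\varphi_i(v[\tau-s,\tau])\ge0\qquad(\tau\in G,\ 0<s\le c_0|I|).\tag{8}$$

Let $\tau\in G$ have a weak corner $t$ of size $s\le2c_*|I|$. Put $z=v[t-s,t]$ and $z'=v[t,\tau]$. By (8), $\varphi_i(z')\ge0$. By (4), $z$ lies within $16\eta+\delta/2\le\delta$ of $v[t-H_0s,\tau]$, so (8) also gives $\varphi_i(z)\ge-\delta$.

Lemma 2 now provides $j<i$ and an interval $I'$ with $\varphi_j(v[I'])\ge\delta$. In case (a), $I'=[t,\tau]$ and $k_j<k_i$. In case (b), $I'=[t-s,t]$ and $k_j\le k_i$. In particular, no such weak corner exists when $i=1$, which starts the induction.

If at least half of $G$ has no corner of size at most $c_*|I|$, the claim follows. Otherwise, for each $\tau\in G$ that has one, take the weak corner of largest size $s\le2c_*|I|$. It exists because the defining conditions are closed. Vitali's covering lemma selects disjoint intervals $[\tau-2s,\tau]\subset I$ of total length at least $|G|/10$. Apply the induction hypothesis to the interval $I'$ inside each. The resulting points $\tau'$ occupy a fixed fraction of $I$.

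It remains to cover the sizes $s'\le c_*|I|$ of the corners of such a $\tau'$.

- Sizes $s'\ge2H_0s$ do not occur, since they would give a larger weak corner of $\tau$.
- Sizes $s'\le c_*s$ are covered by $k_j$ intervals, by induction.
- In case (a), the remaining range $[c_*s,2H_0s]$ costs one more interval, and $k_j+1\le k_i$.
- In case (b), that range contains no corner size. Indeed, $[\tau'-2s',\tau']\subset[t-s/(2\eta),t]$ for small $\eta$. By (4), the two slopes in the definition of a corner have $\Delta\le8\eta/c_*<1-\delta$.

This proves the claim. ∎

We can now state the main positive result.

**Theorem 1 (Arrival).** Let Assumptions 1 and 2 hold. For a suitable finite table and all small $\varepsilon$, the controller of Section III with $q=1/\log(1/\varepsilon)$ shows that
$$\mathcal T(\varepsilon)\le C\log^\kappa(1/\varepsilon).$$
If $\kappa=0$, the controller with $q=0$ hits the target exactly, in expected time bounded uniformly over initial states and faults.

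*Proof.* We fix a potential arrival time $\tau$, bound the probability that an attempt stays on course for it, and then integrate over $\tau$.

*Part 1: The approach.* Fix an initial state $\bar x_0$ and a fault $\bar u^{uc}$. Wait for one time unit and then apply Assumption 2. This gives an input with values in $(1-4\mu)\Omega^c$ that reaches the target at a time $\bar t\ge1$. We may take $0<\mu\le\delta/5$.

Put $\Lambda=2B/\mu$. The constants in $O(\eta)$ below depend only on $B$ and $\mu$. Choose $\eta$ small in terms of these and small enough for Lemma 3, and put
$$M=4\Lambda/\eta,\qquad M'=1+2\Lambda M,\qquad L=\max\{2H,\Lambda/\eta^3\}.$$
The number $N$ is fixed in Part 2. The scale $s_*$ is chosen last, and the constants $c,C$ in Parts 2 and 3 do not depend on it.

Let $t_*=\bar t-s_*$ and $J=[\bar t-\mu s_*/(4B),\bar t]$. Use the input just found on $[0,t_*]$. For small $s_*$, (3) gives
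$$\|x(t_*)+W(\bar t)-W(t_*)\|<(1-3\mu)s_*.\tag{9}$$
Give the set of faults its compact weak\* topology. Since (1) is affine in $u^{uc}$, the Arzelà–Ascoli theorem and uniqueness of solutions show that $x$ and $W$ depend continuously on $(x_0,u^{uc})$, uniformly on $[0,\bar t]$. Hence (9) holds on a neighborhood of $(\bar x_0,\bar u^{uc})$. Fix any pair in this neighborhood.

For $\tau\in J$, define
$$\chi(t)=x(t)+W(\tau)-W(t).$$
Call a leg *on course* if, with $s_a=\tau-t_a$,
$$\|\chi(t_a)\|\le(1-2\mu)s_a,\qquad \frac1{2\Lambda}\le\frac{\varsigma}{s_a}\le2\Lambda.$$
By (9), the first leg is on course for every $\tau\in J$.

*Part 2: Good arrival times.* Lemmas 1 and 3 and Markov's inequality give a set $G\subset J$ with $|G|\ge cs_*$ on which the conclusion of Lemma 3 holds and
$$\int_0^{M's_*}\operatorname{dev}(W,[\tau-s,\tau])^2\,\frac{ds}{s^3}\le C.\tag{10}$$
Fix $\tau\in G$, and call $\tau-t$ the *time to go*.

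If $\tau-s$ is not calm and $s\le s_*$, then by (4) the range $[2s/\eta,4s/\eta]$ contributes at least $c\eta^4$ to (10). Consequently such $s$ meet fewer than $N$ dyadic ranges $[2^l,2^{l+1})$, for a constant $N$.

Let $\underline s>0$ be small. A *stretch* is a maximal interval of calm times in $[\tau-c_*|J|,\tau-\underline s]$ across which the time to go falls by a factor of at least $L$. Stretches have the following properties.

- There are at most $N$ of them.
- Across each gap before, between or after them, the time to go falls by a factor of at most $(2L)^N$. In particular, a stretch exists when $\underline s$ is small.
- At most $\kappa$ of them end at a corner, because $L>H$.
- At the end of each stretch except possibly the last, the inequality defining calmness is an equality, by continuity.

Assign an *exit time* $t_e=\tau-s_e$ to each stretch. If the stretch does not end at a corner, $t_e$ is its end. If it ends at a corner of size $s$, take $s_e=\Lambda s$. In the second case, (4) and calmness at the corner show that $v[t_e-s_e,t_e]$ and $v[t_e,\tau]$ differ by at most $\mu+O(\eta)$. So in both cases $t_e$ is calm and is not a corner.

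*Part 3: One leg for each stretch.* Suppose a leg starts on course before a given stretch, and that $s_a$ is at most a constant multiple of the time to go at the beginning of the stretch.

Put $z=v[t_e-s_e,t_e]$ and $z'=v[t_e,\tau]$. Since $\Delta(z,z')<1-5\mu$, there is $\lambda\in[1/\Lambda,1-1/\Lambda]$ for which $o^*=(1-\lambda)z'-\lambda z$ has norm at most $1-4\mu$. With $T^*=t_e+\lambda s_e/(1-\lambda)$, we have
$$(T^*-t_e)(z+o^*)=s_e(z'-o^*).\tag{11}$$

Let $s'$ be $\eta$ times the time to go at the beginning of the stretch. Then $cs_a\le s'\le\eta s_a$ and $s_e\le\eta^2s'$. The vector
$$b^*=-\frac{\chi(t_a)+s'o^*}{s_a-s'}$$
has norm at most $1-\mu$. With conditional probability at least $c\,s_e/s_a$, the guess satisfies
$$\|b-b^*\|\le\eta s'/s_a,\quad \|o-o^*\|\le\eta,\quad |t_0-(\tau-s')|\le\eta s',\quad |T-T^*|\le\eta s_e.\tag{12}$$
Assume (12). Then $(T-t)/(\tau-t)\in[1/(2\Lambda),2\Lambda]$ for all $t\le t_e$.

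We first dispose of the nonlinear errors. During the guess, $\|x\|\le Cs_a$. During the hold, $b_n\in U$ implies $\|x(t_n)\|\le Cs_n$. By the speed bound, all errors caused by the right side of (3) at time to go $s$, including those in $\hat W$ over the observation window, are at most $Cs^2$. Choose $s_*$ so small that they are at most $\eta^2s$.

The guess yields $\chi(t_0)=-s'o^*+O(\eta s')$. The time $\tau-4\eta s'$ is calm, so (4) gives $\hat z_0=v[t_0,\tau]+O(\eta)$. Since $s_0=s'(1+O(\eta))$, equation (5) gives $b_0=o^*+O(\eta)$.

Calmness at any $t_{n+1}\le t_e$ gives $\hat z_{n+1}-\hat z_n=O(\eta)$. By (7), every $b_n$ used up to time $t_e$ equals $o^*+O(\eta)$ and is admissible. These errors do not accumulate with $n$. Using (5) and calmness at $t$, we obtain
$$x(t)=-(T-t)\big(v[2t-\tau,t]+o^*+O(\eta)\big),\qquad t_0\le t\le t_e,\tag{13}$$
as long as the hold is running.

Consider the window $[t_e-\eta^2s_e,t_e]$. On it, (11) and (13) give $\chi(t)=s_e(o^*+O(\eta))$. A restart in this window therefore puts the next leg on course.

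Suppose that the stretch is not the last one and that the hold is running when the window opens. We bound the probability of a restart in the window.

- If the stretch ends at a corner, the term $q$ in (6) gives probability at least $cq$.
- Otherwise $\operatorname{dev}(W,[t_e-s_e/\eta,t_e])=\eta s_e$. Removing a final piece of length at most $\eta^2s_e$ leaves a deviation of at least $\eta s_e/4$. By (4) and the choice of $M$, we have $\hat\beta\ge c\eta$ throughout the window. The probability is thus at least $c$.

It remains to exclude premature restarts. At time to go $s$, the rate (6) is at most
$$\frac Cs\Big(q+s^2+\frac{\operatorname{dev}(W,[\tau-M's,\tau])^2}{s^2}\Big).$$
This bound does not depend on the guesses. By (10), its integral over all stretches is at most $C+Cq\log(1/\underline s)$.

*Part 4: Integration over arrival times.* Apply Part 3 to the stretches in order, letting the last hold run to its exit time. The bound on the gaps in Part 2 gives the hypothesis on $s_a$ at each step.

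There are at most $N$ legs, and the factors $s_e/s_a$ telescope up to a constant. The last exit time has $\underline s\le s_e\le C\underline s$. Let $E_\tau$ be the event that the attempt reaches $\|x\|\le C\underline s$ and draws some $T$ within $C\underline s$ of $\tau$. We have shown that
$$\mathbb P(E_\tau)\ge c\,\frac{\underline s}{s_*}\,q^\kappa e^{-Cq\log(1/\underline s)}\qquad(\tau\in G),$$
where $q^0=1$.

An attempt draws at most $N$ values of $T$. For each seed, $E_\tau$ therefore holds on a set of $\tau$ of measure at most $2NC\underline s$. Integrating over $G$ and using Fubini's theorem gives
$$\mathbb P(\text{the attempt reaches }\|x\|\le C\underline s)\ge c\,q^\kappa e^{-Cq\log(1/\underline s)}.\tag{14}$$

With $\underline s=\varepsilon/C$ and $q=1/\log(1/\varepsilon)$, the right side is at least $c\log^{-\kappa}(1/\varepsilon)$. If $\kappa=0$ and $q=0$, neither the controller nor the bound depends on $\underline s$. The trajectory of an attempt is continuous on a compact interval, so letting $\underline s\to0$ shows that it hits the target with probability at least $c$.

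Finally, finitely many of the neighborhoods from Part 1 cover all pairs $(x_0,u^{uc})$. Their data form the table. A time shift of a fault is again a fault, so these probability bounds hold for each attempt conditionally on all earlier ones, with a smaller $c$. Attempts have bounded duration, and the theorem follows. ∎

## V. Proof of Optimality

Call a set $V'$ *isotropic* if $U$ is the Euclidean unit ball and $V'$ is a Euclidean ball of dimension at least two centered at the origin. Define
$$\rho_0=\sqrt3,\qquad \rho_{j+1}^2=\rho_j^2+\frac{4\rho_j^2}{\rho_j^2-1}.\tag{15}$$
Then $\rho_1=3$, $\rho_2=\sqrt{27/2}$, and $\rho_j^2\sim4j$.

**Lemma 4.**

(i) If $V$ is a segment, $\kappa_r(V)$ is the largest $k$ for which $V$ contains $2k+1$ points with pairwise $\Delta\ge r$. It is zero if $V$ contains a point of norm less than $r$.

(ii) If $V$ is isotropic with radius $\rho$, then $\kappa_r(V)$ is the number of $j\ge1$ with $r\rho_j\le\rho$.

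*Proof.* (i) By the dual formula in (2), $\Delta$ does not decrease when two points move apart along their line. Thus a segment sustains a subsegment exactly when both pairs of corresponding endpoints have $\Delta\ge r$. This gives the first assertion.

The dual formula also shows that a point of $V$ of norm less than $r$ lies strictly between any two points with $\Delta\ge r$. This cannot hold for all pairs among three points.

(ii) By scaling, take $r=1$. Let $K$ sustain $K'$, let $z\in K'$ have largest norm $t$, and let $z'$ correspond to $\ell=\langle z,\cdot\rangle$. Put $y^2=|z'|^2-t^2$. Since $\langle z,z'\rangle\ge t^2$,
$$1\le\Delta(z,z')^2\le\min_\lambda\big[(2\lambda-1)^2t^2+(1-\lambda)^2y^2\big]=\big(t^{-2}+4y^{-2}\big)^{-1}.$$
Hence $t>1$ and $|z'|^2\ge t^2+4t^2/(t^2-1)$. The right side has minimum $9$ at $t=\sqrt3$ and increases thereafter. A chain of length $k\ge1$ therefore requires $\rho\ge\rho_k$.

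Conversely, the second inequality above is an equality when $z'-z\perp z$. So if $\rho\ge\rho_k$, the concentric balls of radii $\rho,\rho_{k-1},\dots,\rho_0$ form a chain. ∎

The next lemma turns a chain into the transitions of a martingale.

**Lemma 5.** Let $V'\subset V$ be compact and convex, and either disjoint from $U$ or isotropic. Suppose that $\kappa_{\bar r}(V')\ge k\ge1$ for some $\bar r>1$. Then there are $r>1$, $q_0>0$ and nonempty sets $P_0,\dots,P_k\subset V$ with the following properties.

For $j\ge1$, every point of $P_j$ lies in a simplex disjoint from $rU$. Each vertex $y$ of that simplex has a partner $y'\in P_{j-1}$ such that, for $0<q\le q_0$, the point $y^+=(y-qy')/(1-q)$ satisfies
$$y^+\in P_j,\qquad \Delta(y^+,y')\ge r,\qquad [y^+,y']\cap rU=\emptyset.$$

*Proof.* Take a chain $K_0\supset\dots\supset K_k$ for $V'$ at level $\bar r$. Let $\mathbb B$ be the Euclidean unit ball of the linear space parallel to $V'$. For small $\xi>0$, put $\xi_j=(k+1-j)\xi$ and $P_j=K_j+\xi_j\mathbb B$.

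For each unit vector $\nu\in\mathbb B$, consider the pairs $(z,z')\in K_j\times K_{j-1}$ that satisfy the sustaining condition for $\langle\nu,\cdot\rangle$. Put $y=z+\xi_j\nu$ and $y'=z'+\xi_{j-1}\nu$. The points $y$ form a compact set with the same support function as $P_j$, so their convex hull is $P_j$. Since $\langle\nu,y'-y\rangle\ge\xi$, we have $y^+\in z+\xi_j\mathbb B$ for all $q$ below a uniform $q_0$.

A homothety of ratio $1-O(\xi)$ about a relative interior point moves all these sets into $V'$. Afterwards $\Delta(y^+,y')\ge\bar r-O(\xi+q)$. If $V'\cap U=\emptyset$, the lemma follows with $r$ close to 1.

In the isotropic case, use the concentric balls and perpendicular pairs from Lemma 4, and center the homothety at the origin. The points $y$ then fill the relative boundary of the ball $P_j$. Each segment $[y^+,y']$ stays at distance at least $\sqrt3-O(\xi+q)$ from the origin. Take $r$ close to 1 and remove $rU$ from every $P_j$. Each remaining point is the midpoint of a chord that misses $rU$. ∎

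**Theorem 2 (Lower bound).** Let Assumption 1 hold, and let $V'$ and $k$ be as in Lemma 5. Then, for all small $\varepsilon$,
$$\mathcal T(\varepsilon)\ge c\left(\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^4}\right)^{k}.$$
Moreover, for every controller, every $x_0\ne0$ and every $\gamma>0$, there is a piecewise constant fault under which the probability of ever hitting the target is at most $\gamma$.

*Proof.* We construct a random fault, independent of the controller's seed. Bounds averaged over this fault imply the same bounds for some fixed fault.

*Part 1: The fault.* Take the objects of Lemma 5, and put
$$c_0=\frac{r-1}{3},\qquad C_1=\frac{4B+3}{c_0},\qquad C_2=2+\frac{B(4B+1)}{c_0}.$$
Choose any $\varrho_0$ so small that (3), the speed bound and $D\|x\|\le c_0$ hold for $\|x\|\le(1+BC_1)\varrho_0$. For a large integer $n$, set
$$\zeta=n^{-k-3},\quad R=2B\log(1/\zeta),\quad q=\frac{C_3\log n}{n},\quad \varrho_i=\zeta^{3i}\varrho_0,\quad h_i=\varrho_i/\zeta.$$
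The constant $C_3$ is fixed in Part 4.

Define a martingale $Z_0,\dots,Z_{2n}$, driven by independent variables $\omega_1,\dots,\omega_{2n}$ uniform on $[0,1]$. It starts at a point of $P_k$ and carries a counter, initially $k$. While the counter is positive, it moves as follows.

- At an odd step, it moves to a vertex $y$ of the simplex from Lemma 5, with barycentric probabilities.
- At an even step $i$, it moves from $y$ to $y'$ and lowers the counter by one if $\omega_i\le q$. Otherwise it moves to $y^+$.

When the counter reaches zero, the martingale stops.

Now let each $\omega_i(t)$ be redrawn at the times of an independent Poisson process of rate $1/h_i$. This defines $Z_i(t)$, and we set $v(t)=Z_{2n}(t)$. The signal $v$ is piecewise constant and comes from an admissible fault. We use the filtration generated by these processes and the seed. The state is adapted to it.

*Part 2: One pass near the target.* A *pass* begins at a stopping time $\sigma_0$ with $\|x\|=\varrho_0$. Recursively, for $1\le i\le2n$, put
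$$I_i=[\sigma_{i-1},\sigma_{i-1}+C_1\varrho_{i-1}],$$
and let $\sigma_i$ be the first time in $I_i$ with $\|x\|=\varrho_i$. If there is no such time, the pass *dies* at level $i$.

When studying level $i$, we condition on the past at $\sigma_{i-1}$ and measure time and distance in units of $h_i$. Thus $\varrho_i=\zeta$ and $\varrho_{i-1}=\zeta^{-2}$. Let $\sigma(\varrho)$ be the first time in $I_i$ with $\|x\|=\varrho$, or $\infty$ if there is none. Call the level *exceptional* if one of the following happens.

- (E1) Some $\omega_l$ with $l<i$ is redrawn during $I_i$.
- (E2) For some $t<t'$ in $I_i$, $\big\|\int_t^{t'}(v-Z_i)\big\|>c_0(t'-t)+4B\zeta$.
- (E3) One of $\sigma(2R)$ and $\sigma(R)$ is finite and is not followed by a redraw of $\omega_i$ within time $R/(2B)$.
- (E4) The variable $\omega_i$ is redrawn within time $C_1C_2\zeta$ after $\sigma(C_2\zeta)$.

By the strong Markov property, (E1), (E3) and (E4) have probability $O(\zeta)$.

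For (E2), cover $I_i$ by $O(\zeta^{-3})$ cells of length $\zeta$, and split each cell into blocks of length $\zeta^2$. Once all $\omega_l$ with $l>i$ have been redrawn in a block, $v-Z_i$ has conditional mean zero. Hence the integral over a block has mean $O(\zeta^3)$, given the past at its start. By Azuma's inequality in each coordinate, the integral over a cell exceeds $c_0\zeta$ in norm with probability at most $Ce^{-c/\zeta}$. Two partial cells contribute at most $4B\zeta$. The level is therefore exceptional with probability $O(\zeta)$.

At a nonexceptional level, (3) gives
$$\Big\|x(t')-x(t)-\int_t^{t'}Z_i\Big\|\le(r-c_0)(t'-t)+4B\zeta\qquad(t<t'\text{ in }I_i).\tag{16}$$
Because (E1) does not occur, $Z_i$ stays in one convex set disjoint from $rU$. Consequently $\|x(t')-x(t)\|\ge c_0(t'-t)-4B\zeta$. For every $\varrho\ge\zeta$ it follows that
$$\text{any two times in }I_i\text{ with }\|x\|\le\varrho\text{ are less than }C_1\varrho\text{ apart.}\tag{17}$$

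Suppose that no level of the pass is exceptional. By (17) and induction on $i$, the state can enter the ball of radius $\varrho_{2n}$ during $I_1$ only if the pass survives every level. Also, the state is outside the ball of radius $\varrho_0$ at the end of $I_1$.

*Part 3: Surviving a jump requires a gamble.* Call an even level *active* if the counter of $Z_{i-1}(\sigma_{i-1})$ is positive. At an active level, let $p_d$ be the conditional probability of dying. Let $p_s$ be the conditional probability of a *survived jump*, meaning that the pass survives the level and $\omega_i(\sigma_i)\le q$. Call a redraw of $\omega_i$ *low* if its value is at most $q$.

By (2), there is $\ell$ with $\|\ell\|_*\le1$, $\ell(y^+)\ge r$ and $\ell(y')\le-r$. Suppose that the level is survived and is not exceptional, and let $t\le\sigma(C_2\zeta)$ lie in $I_i$. Then $\sigma_i-t\ge(C_2-1)\zeta/B$. By (16) and the choice of $C_2$,
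$$\begin{aligned}Z_i\equiv y^+\text{ on }[t,\sigma_i]&\ \Longrightarrow\ \ell(x(t))<0,\\ Z_i\equiv y'\text{ on }[t,\sigma_i]&\ \Longrightarrow\ \ell(x(t))>0.\end{aligned}\tag{18}$$
Let $\theta$ be the first time in $I_i\cap[\sigma(R),\sigma(C_2\zeta)]$ with $\ell(x)\ge0$, or $\infty$ if there is none.

In a nonexceptional survived jump, the last redraw before $\sigma_i$ is low and lies in $(\sigma(R),\sigma(C_2\zeta)]$. By (17), (18) and continuity, it lies in $(\theta,\theta+C_1R]$. Low redraws have rate $q$, so
$$p_s\le C_1qR\,\mathbb P(\theta<\infty)+C\zeta.$$

Next suppose that $\theta<\infty$, that the level is not exceptional, and that no low redraw occurs within time $2C_1R$ after $\sigma(2R)$. Survival would give $Z_i\equiv y^+$ on $[\theta,\sigma_i]$, contrary to (18). Hence
$$\mathbb P(\theta<\infty)\le p_d+2C_1qR+C\zeta.$$

Finally, if $\sigma(1)=\infty$, the pass dies. Otherwise, with probability at least $cq$, there is exactly one redraw within time $C_1$ after $\sigma(1)$, and it is low and occurs within time $1/(2B)$. At a nonexceptional level, this forces death or a survived jump. Thus $p_d+p_s\ge cq-C\zeta$.

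For large $n$, we have $\zeta\le q^2$, and $qR^2$ is small. The three inequalities then give
$$p_d\ge c_1q,\qquad p_s\le\pi\,p_d,\qquad\text{where }\pi=CqR^2\le1.\tag{19}$$
The constant $c_1>0$ does not depend on $C_3$.

*Part 4: Combining the levels.* Let $\nu_i$ count the survived jumps up to level $i$. By (19),
$$\pi^{k-\nu_i}\,\mathbf 1\{\text{the pass survives levels }1,\dots,i\}$$
is a supermartingale. So the probability of surviving all levels with at least $k$ survived jumps is at most $\pi^k$.

If a pass with no exceptional level survives with fewer than $k$ jumps, then all $n$ even levels were active. This is because the exclusion of (E1) keeps each $\omega_l$ fixed from $\sigma_l$ to $\sigma_{2n}$. By (19), surviving $n$ active levels has probability at most $(1-c_1q)^n$, which is at most $n^{-k}$ for $C_3=k/c_1$.

A pass therefore survives or has an exceptional level with probability at most
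$$\pi^k+n^{-k}+Cn\zeta\le C(\log^3n/n)^k.$$
Let the state start outside the open ball of radius $\varrho_0$. Begin a new pass at the first entry into that ball after the previous window $I_1$ has ended. Up to the first exceptional pass, at most $1+t/(C_1\varrho_0)$ passes begin by time $t$. Thus
$$\mathbb P(\|x\|\le\varrho_{2n}\text{ at some time in }[0,t])\le C(1+t)\Big(\frac{\log^3n}{n}\Big)^k,\tag{20}$$
where $C$ depends on $\varrho_0$ but not on the controller or on $n$.

Take the largest $n$ with $\varrho_{2n}\ge\varepsilon$. Then $n\log n$ is of order $\log(1/\varepsilon)$. Choosing $t$ so that the right side of (20) equals $1/2$ proves the bound on $\mathcal T(\varepsilon)$.

For the second assertion, choose a small $\varepsilon_0$ with $x_0$ outside the ball of radius $\varepsilon_0$. On $[j,j+1)$, use an independent copy of the construction with $\varrho_0=\varepsilon_j$, and put $\varepsilon_{j+1}=\varrho_{2n}$. Take $n$ so large that (20) with $t=1$ is at most $\gamma2^{-j-1}$. The probability of ever hitting the target is then at most $\gamma$. ∎

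Call the system *noncritical* if $\kappa_r(V)=\kappa$ for some $r>1$. Replacing $g^c$ by $ag^c$ replaces $\kappa_r$ by $\kappa_{ar}$. Since $\kappa_r$ is finite, integer-valued and nonincreasing in $r$, the critical values of $a$ form a discrete subset of $(0,\infty)$.

**Corollary 1 (Sharpness).** Let Assumptions 1 and 2 hold, and let the system be noncritical. Suppose that $p=1$, or that $V\cap U=\emptyset$, or that $V$ is isotropic. Then
$$\lim_{\varepsilon\to0}\frac{\log\mathcal T(\varepsilon)}{\log\log(1/\varepsilon)}=\kappa.$$
A controller that hits the target with probability one, for every initial state and every fault, exists if and only if $\kappa=0$.

*Proof.* If $\kappa=0$, apply Theorem 1. Otherwise apply Theorem 1 together with Theorem 2 for $V'=V$. When $p=1$, Lemma 4(i) and noncriticality give $V\cap U=\emptyset$, so Theorem 2 applies in that case as well. ∎

The following standard evasion argument shows that Theorem 1 needs randomization.

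**Proposition 1.** Let Assumption 1 hold, let $x_0\ne0$, and suppose that $\Delta(z,z')>1$ for some $z,z'\in V$. There is $\varepsilon>0$ such that every deterministic controller is kept outside the $\varepsilon$-ball forever by some fault.

*Proof.* By (2), choose $\ell$ with $\|\ell\|_*\le1$, $\ell(z)\ge1+2c$ and $\ell(z')\le-1-2c$ for some $c>0$. Take $\varrho$ so small that $x_0$ lies outside the ball of radius $2\varrho$ and $D\|x\|\le c$ inside it.

Whenever the state reaches $\|x\|=\varrho$, set $v=z$ if $\ell(x)\ge0$ and $v=z'$ otherwise. Keep this value until $\|x\|=2\varrho$. At time $t$ after the choice,
$$\|x\|\ge\max\{ct,\varrho-Bt\}\ge \frac{c\varrho}{B+c}.$$
Against a deterministic controller, this rule generates one fixed signal. ∎

An attacker who observes the state can use the same rule against a randomized controller. The restriction to nonreactive faults is therefore also essential.

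## VI. Illustrative Examples

Assumption 2 holds whenever $\mathcal X$ is a closed connected Riemannian manifold, $g^c$ has rank $d$ everywhere, and $f$ and the columns of $g^{uc}$ are divergence-free. This is a simple case of the volume argument of [5].

To see it, let $\mathcal R_n$ be the set reachable at time $n$ with inputs in $\frac12\Omega^c$. Let $\mathcal R_n'$ be its image one time unit later under $u^c=0$, which has the same volume. By full rank and Lipschitz continuity, $\mathcal R_{n+1}$ contains the $c$-neighborhood of $\mathcal R_n'$ for a fixed $c>0$. Unless that neighborhood is all of $\mathcal X$, it contains an open ball of radius $c/2$ disjoint from $\mathcal R_n'$. The volume therefore grows by a fixed amount until $\mathcal R_n=\mathcal X$.

**One lost actuator with box constraints.** On the two-dimensional torus, consider
$$\dot x_1=1+a u_1^c,\qquad \dot x_2=a u_2^c+u^{uc},$$
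with all inputs in $[-1,1]$ and $0<a<1$. Since $\Delta((1,1),(1,-1))=1/a$, Proposition 1 shows that no deterministic controller can guarantee to approach the target.

For $0\le w<w'\le1$, equating the two coordinates in absolute value in (2) gives
$$\Delta\big((1,w),(1,w')\big)=\frac{w'-w}{a(2+w+w')}.$$
This is at least 1 exactly when $(1+w')/(1+w)\ge(1+a)/(1-a)$. Among any $2k+1$ fault values, $k+1$ lie in $[0,1]$ or in $[-1,0]$. Lemma 4(i) and symmetry therefore give
$$\kappa=\left\lfloor\frac{\log2}{\log\frac{1+a}{1-a}}\right\rfloor.$$
A randomized controller arrives exactly with probability one when $a>1/3$, and no controller can guarantee this when $a<1/3$. At $a=1/10$, the optimal expected time is $(\log(1/\varepsilon))^{3+o(1)}$.

**Attitude kinematics.** On $SO(3)$, consider
$$\dot x=x\,[u^c+\rho\,u^{uc}]_\times .$$
Here $u^c$ lies in the Euclidean unit ball of $\mathbb R^3$, and $u^{uc}$ lies in the unit ball of a $p$-dimensional subspace. The vector fields preserve Haar measure, so Assumption 2 holds for every $\rho$. Deterministic controllers fail as soon as $\rho>1$.

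If $p=1$, Lemma 4(i) gives $\kappa=0$. Any target attitude is then hit exactly with probability one, however strong the fault is.

If $p\ge2$, Lemma 4(ii) and Corollary 1 show that exact arrival can be guaranteed for $\rho<3$ and cannot be guaranteed for $\rho>3$. For $\rho_k<\rho<\rho_{k+1}$ with $k\ge1$, the optimal expected time is $(\log(1/\varepsilon))^{k+o(1)}$. The exponent is asymptotic to $\rho^2/4$ for strong faults.

## VII. Conclusions

The remaining actuators need not dominate a nonreactive fault. On a compact state space and under Assumptions 1 and 2, a randomized causal controller reaches any accuracy in polylogarithmic expected time, and reaches the target exactly when a convex-geometric index vanishes. For noncritical systems with one lost actuator, an uncancellable drift, or isotropic velocity sets, that index is the optimal exponent and decides exact arrival.

These guarantees concern visiting the target at a random time. They do not hold the state there, and their constants may be large. For other pairs $(U,V)$, Theorems 1 and 2 give bounds that we have not shown to agree. The critical authority levels, the $\log\log$ factor in Theorem 2, and rank-deficient $g^c(0)$ also remain open.
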